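\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\halt}{\emptyset'}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{On the Computational Power of a Single Life of AIXI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
What could we learn by watching a perfect reinforcement learning agent?
The known hardness results for AIXI use a specially built prior,
and they query the agent on many mutually exclusive histories.
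In this paper we show that one history suffices, for every universal prior.
If AIXI observes nothing and is never rewarded,
then the sequence of actions it takes computes the halting problem,
provided that its discount factor is at least one over the number of actions.
Our main result is a dichotomy for such discounting:
in every computable environment, almost surely,
AIXI's value stays bounded away from zero
or its history computes the halting problem.
For an arbitrary computable discount function with infinite horizon
we give one computable environment
that elicits the halting problem from every AIXI.
The sets that can be elicited in this way are exactly the limit-computable ones.
\end{abstract}

\section{Introduction}

An agent lives only once.
Its policy prescribes an action for every conceivable history,
but an observer gets to see a single one of these histories.
We call this history the agent's \emph{life}.
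If the policy is incomputable, how much of that shows in the life?

We ask this question for AIXI~\cite{Hut05},
the Bayesian reinforcement learning agent
whose prior is a mixture of all lower semicomputable environments.
Leike and Hutter~\cite{LH15a,LH18} placed AIXI in the arithmetical hierarchy.
They argued that an ideal agent should be limit computable,
and obtained limit-computable $\varepsilon$-optimal policies,
also for $\varepsilon \to 0$ at any computable rate.
Their lower bounds are of two kinds.
The first holds for every prior and concerns a history without rewards,
but it only yields incomputability.
This leaves open whether the behavior carries any useful information,
since coin flips are incomputable too.
The second yields $\Sigma^0_1$-hardness,
but the halting problem is built into the prior,
and each instance is decided on a different counterfactual history.

There are good reasons to doubt that more can be said about a life.
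AIXI's behavior depends heavily on its prior:
a \emph{dogmatic prior} makes it follow any given computable policy
for as long as the value of that policy is not too small~\cite{LH15b}.
AIXI may also stop exploring~\cite{Ors13}.
Moreover, a computable environment does not know which machines halt,
so it cannot pay for correct answers.
In fact, no computable environment can force
an optimal agent that \emph{knows} the environment
to reveal the halting problem (Proposition~\ref{prop:aimu}).

We show that AIXI reveals it anyway.
Consider the \emph{empty room},
the environment that always returns the same observation and reward $0$.
With $k$ actions and a discount factor of at least $1/k$,
AIXI's actions in the empty room compute the halting problem.
This holds for every universal prior and every way of breaking ties.
More generally, in every computable environment
AIXI's life almost surely computes the halting problem
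unless its value stays bounded away from zero (Theorem~\ref{thm:main}).
The dogmatic prior shows that this exception cannot be dropped.
For discount functions that decay faster
we construct a computable environment with the same effect
(Theorem~\ref{thm:lottery}).
It follows that no probabilistic machine can imitate AIXI,
and that limit computability describes exactly
what an observer is guaranteed to get (Corollary~\ref{cor:exact}).
Table~\ref{tab:results} gives an overview.

Our proofs plant a hypothesis in the mixture
that watches the approximation of the mixture
and promises rewards for certain actions.
These promises are weighted like the stopping rules of
stopping time complexity~\cite{VP17,APS18}.
Ebtekar and Cohen~\cite{EC26} use such hypotheses, with punishments,
to keep AIXI away from novel situations.
Forcing a bounded lower semicomputable quantity to grow in small steps
is an idea of Ku\v{c}era and Slaman~\cite{KS01}.
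Bounding halting times by the stage at which an approximation agrees with the oracle
goes back to Arslanov's completeness criterion~\cite{Ars81},
and the case distinction in Section~\ref{sec:lottery}
is inspired by its extension in~\cite{JLSS89}.

\begin{table}[t]
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
Agent & Discount & Environment & Life & \\
\hline
every AIXI & far-sighted & empty room & computes $\halt$ & Cor.~\ref{cor:room} \\
every AIXI & far-sighted & any, if $\liminf W^\pi_\mu = 0$ & computes $\halt$ & Thm.~\ref{thm:main} \\
every AIXI & any & lottery & computes $\halt$ & Thm.~\ref{thm:lottery} \\
some AIMU & any & any & does not compute $\halt$ & Prop.~\ref{prop:aimu} \\
constant tolerance & any & empty room & can be computable & Prop.~\ref{prop:constant}
\end{tabular}
\end{center}
\caption{
What a single life computes, almost surely.
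`Every AIXI' ranges over all universal priors and all ways of breaking ties.
AIMU is an optimal agent that knows the environment $\mu$,
$W^\pi_\mu$ is the agent's true value, and $\halt$ is the halting problem.
}
\label{tab:results}
\end{table}

\section{Preliminaries}

\subsection{Oracles}

We number Turing machines $1, 2, \ldots$ and
write $\halt$ for the set of those that halt.
For $i \in \halt$ let $\sigma(i)$ be the halting time of machine $i$.
A sequence $Y$ \emph{computes} a set $X$ iff
some machine with oracle $Y$ decides $X$.
A set is limit computable ($\Delta^0_2$) iff $\halt$ computes it.
We use Kleene's recursion theorem and
the relativized forms of two classical results (see also~\cite{DH10}).

\begin{lemma}[Cone Avoidance]
\label{lem:cone}
Suppose that $Y$ does not compute $X$.
\begin{enumerate}[(i)]
\item For almost every sequence $Z$ of fair coin flips,
	the pair $(Y,Z)$ does not compute $X$~\cite{Sac63}.
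\item Every nonempty class of sequences over a finite alphabet
	that is $\Pi^0_1$ relative to $Y$ has a member $Z$
	such that $(Y,Z)$ does not compute $X$~\cite{JS72}.
\end{enumerate}
\end{lemma}

\subsection{General Reinforcement Learning}

In step $t$ the agent takes an action $a_t \in \A$ and
receives a percept $e_t \in \E$,
which carries a rational reward $r(e_t) \in [0,1]$.
Both sets are finite, $k := |\A| \geq 2$, and
$\E$ contains percepts $\zero$ and $\one$ with rewards $0$ and $1$.
The set of \emph{histories} is $\Hist := (\A \times \E)^*$.
We write $\epsilon$ for the empty history,
$|h|$ for the number of steps in $h$,
$h_{<t}$ for its first $t-1$ steps, and
$h \sqsubseteq y$ iff $y$ extends $h$.
A \emph{policy} is a function $\pi: \Hist \to \A$.
A history is \emph{consistent} with $\pi$ iff all its actions are chosen by $\pi$.

An \emph{environment} is a lower semicomputable chronological semimeasure, i.e.,
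a lower semicomputable function $\nu: \Hist \to [0,1]$ with
$\nu(h) \geq \sum_{e} \nu(hae)$ for all $h$ and $a$.
Here $\nu(h)$ is the probability of the percepts in $h$ given the actions in $h$.
If $\mu(\epsilon) = 1$ and equality always holds,
then $\mu$ is computable;
we reserve the term \emph{computable environment} for this case.
The \emph{empty room} always returns $\zero$.
The \emph{life} of a policy $\pi$ in a computable environment $\mu$
is the random infinite history $z$ generated by their interaction.

We fix a discount function $\gamma_t \geq 0$ and assume throughout that
$\Gamma_t := \sum_{j \geq t} \gamma_j$ is finite, positive,
and computable uniformly in $t$.

\begin{definition}[Far-Sighted Discounting]
The discount function is \emph{far-sighted} iff
$\Gamma_{t+1} \geq \Gamma_t / k$ for all sufficiently large $t$.
\end{definition}

Geometric discounting $\gamma_t = \gamma^t$ is far-sighted iff $\gamma \geq 1/k$.
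Power discounting $\gamma_t = t^{-b}$ with $b > 1$ is always far-sighted.

We use the recursive value function of~\cite{LH15a},
which is the expected discounted reward.
For a function $f \geq 0$ that is bounded by a multiple of an environment, let
\[
F^\pi_f(h) := \sum_y \gamma_{|y|}\, r(y) f(y),
\qquad
F_f(h) := \sup_\pi F^\pi_f(h),
\]
where $y$ ranges over the proper extensions of $h$ that follow $\pi$ after $h$,
and $r(y)$ is the last reward in $y$.
We define $F_f(ha)$ likewise, with the next action fixed to $a$.
For $|h| = t-1$ we have the Bellman equations
\begin{equation}\label{eq:bellman}
F_f(h) = \max_a F_f(ha),
\qquad
F_f(ha) = \sum_e \big( \gamma_t r(e) f(hae) + F_f(hae) \big).
\end{equation}
For an environment $\nu$ we have $F_\nu(h) \leq \Gamma_t \nu(h)$.
Dividing $F^\pi_\nu(h)$, $F_\nu(h)$, and $F_\nu(ha)$ by $\Gamma_t \nu(h)$
gives the \emph{values}
$W^\pi_\nu(h)$, $W^*_\nu(h)$, and $W^*_\nu(ha)$.

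\subsection{The Universal Agent AIXI}

Let $\nu_1, \nu_2, \ldots$ be the standard effective enumeration of all environments:
if program $j$ lower semicomputes an environment, then $\nu_j$ is that environment.
A \emph{universal mixture} is an environment $\xi = \sum_j w_j \nu_j$
whose weights are positive, uniformly lower semicomputable, and sum to at most $1$.
This includes the weights $w_j = 2^{-K(j)}$ for every universal prefix machine;
see~\cite{WSH11} for the relation to monotone machines.
When $\xi$ is fixed we write $F := F_\xi$.

\begin{definition}[AIXI and Tolerance]
An \emph{AIXI} for $\xi$ is a policy $\pi$ that maximizes $W^\pi_\xi(\epsilon)$.
A policy $\pi$ has \emph{tolerance} $(\varepsilon_t)$ iff
$W^*_\xi(h) - W^*_\xi(h\pi(h)) \leq \varepsilon_{|h|+1}$
for all histories $h$ consistent with $\pi$.
\end{definition}

Neither notion constrains $\pi$ on histories that are inconsistent with it.
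So every policy of maximal Legg--Hutter intelligence~\cite{LH07} counts as an AIXI.
Unrolling \eqref{eq:bellman} shows that $F(h) - F^\pi_\xi(h)$
is the sum of $F(y) - F(y\pi(y))$
over all $y \sqsupseteq h$ that follow $\pi$ after $h$.
Hence the AIXIs are the policies with tolerance $0$,
and tolerance $(\varepsilon_t)$ implies
\begin{equation}\label{eq:unroll}
W^*_\xi(h) - W^\pi_\xi(h) \leq \sum_{t > |h|} \varepsilon_t
\qquad\text{for all $h$ consistent with $\pi$.}
\end{equation}

\begin{lemma}[On-Policy Learning~\cite{BD62,Hut05}]
\label{lem:merge}
Let $z$ be the life of a policy $\pi$ in a computable environment $\mu$.
Let $w > 0$ satisfy $\xi \geq w\mu$, and let $Z_t := \xi(z_{<t}) / \mu(z_{<t})$.
Almost surely,
\begin{enumerate}[(i)]
\item $Z_t$ converges to a limit in $[w, \infty)$,
\item $W^*_\xi(z_{<t}) \geq w\, W^*_\mu(z_{<t}) / Z_t$ for all $t$, and
\item $W^\pi_\xi(z_{<t}) - W^\pi_\mu(z_{<t}) \to 0$.
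\end{enumerate}
\end{lemma}
\begin{proof}
The process $Z_t \geq w$ is a supermartingale, which gives (i),
and (ii) restates $F_\xi \geq w F_\mu$.
For (iii), complete $\xi$ to a measure by adding an absorbing percept with reward $0$.
Under $\pi$, the measure $\mu$ is absolutely continuous with respect to this one.
By the Blackwell--Dubins theorem,
their conditional distributions of the future merge in total variation.
The two values are conditional expectations of the same $[0,1]$-valued variable.
\end{proof}

\section{Promises}

In this section we fix a computable environment $\mu$ and
describe the hypotheses that we plant in $\xi$.

\begin{definition}[Promise Function]
A \emph{promise function} is a function $p: \Hist \times \A \to [0,1]$ such that
$\sum_{t \leq |h|} p(h_{<t} a_t) \leq 1$
for every history $h = a_1 e_1 a_2 e_2 \ldots$
\end{definition}

We read $p(ha)$ as the weight of the hypothesis
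`the world behaves like $\mu$, but action $a$ after history $h$ yields reward $1$ forever'.
Promises on different branches do not compete for weight.
Formally, let $P(h)$ be the supremum of
$\sum_{|h| < t \leq |y|} p(y_{<t} a_t)$ over all $y \sqsupseteq h$, and define
\[
\nu_p(h) := \mu(h) P(h)
+ \sum_{t \leq |h|:\; e_t = \ldots = e_{|h|} = \one} \mu(h_{<t})\, p(h_{<t} a_t).
\]
We have $\nu_p(\epsilon) \leq 1$, and
$P(hae) + p(ha) \leq P(h)$ implies $\sum_e \nu_p(hae) \leq \nu_p(h)$.
The map $p \mapsto \nu_p$ is monotone and commutes with increasing limits.

\begin{definition}[Strategy]
A \emph{strategy} is an algorithm whose input is a rational $c \in (0,1]$ and
a program for a nondecreasing sequence $\rho_s: \Hist \to \mathbb{Q}_{\geq 0}$
that converges to an environment.
It produces rational promise functions $0 = p_0 \leq p_1 \leq \ldots$,
where $p_{s+1}$ is obtained in \emph{stage} $s$
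by increasing finitely many values of $p_s$.
We write $\xi_s := c\nu_{p_s} + \rho_s$ and $F_s := F_{\xi_s}$.
\end{definition}

The function $\xi_s$ is computable,
and the steps from $m$ on contribute at most $2\Gamma_m$ to $F_s$.
So in stage $s$ a strategy can compute $F_s$ to any precision.
On a suitable input, it is then looking at AIXI's own value function.

\begin{lemma}[Self-Reference]
\label{lem:self}
For every strategy and every universal mixture $\xi$ there is an input
such that the following hold for $p := \lim_s p_s$,
all histories $h$, $t := |h|+1$, and all $a$, $e$, and $s$.
\begin{enumerate}[(i)]
\item $F_s(h) \nearrow F(h)$ and $F_s(ha) \nearrow F(ha)$.
\item $F_{s+1}(ha) - F_s(ha) \geq c\,\Gamma_t \mu(h) \big( p_{s+1}(ha) - p_s(ha) \big)$.
	In particular, $F(ha) \geq c\,\Gamma_t \mu(h) p(ha)$.
\item $F_{s+1}(ha) - F_s(ha) \geq F_{s+1}(hae) - F_s(hae)$.
\end{enumerate}
\end{lemma}
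\begin{proof}
Given $j$, we can find a positive rational $c < w_j$ and
lower semicompute the environment
$\rho := (w_j - c)\nu_j + \sum_{j' \neq j} w_{j'} \nu_{j'}$.
Running the strategy on this input gives, effectively in $j$,
a program that lower semicomputes the environment $\nu_p$.
By the recursion theorem there is a $j$ with $\nu_j = \nu_p$.
For this $j$ we have $\xi_s \nearrow c\nu_j + \rho = \xi$,
and (i) follows by monotone convergence.

The difference $\xi_{s+1} - \xi_s$ is nonnegative,
so (iii) follows from \eqref{eq:bellman}.
On every history that continues $ha$ with percepts $\one$ only,
this difference is at least $c\mu(h)(p_{s+1}(ha) - p_s(ha))$.
Every policy has one such continuation of each length $\geq t$.
This gives (ii).
\end{proof}

\section{The Complexity of Far-Sighted AIXI}

\begin{theorem}[Dichotomy]
\label{thm:main}
For every far-sighted discount function
there is a computable sequence $\varepsilon_t > 0$ with the following property.
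Let $\xi$ be any universal mixture,
let $\pi$ be an AIXI or any other policy with tolerance $(\varepsilon_t)$,
and let $z$ be its life in any computable environment $\mu$.
Then almost surely
\[
\liminf_{t \to \infty} W^\pi_\mu(z_{<t}) > 0
\qquad\text{or}\qquad
z \text{ computes } \halt.
\]
\end{theorem}

Informally, our strategy marks every plan that looks optimal at some stage
and promises a tiny reward for it.
Another plan can look optimal later only by catching up.
Thus the tiny promises add up in the value function,
although they lie on different branches.
When a machine halts, the strategy promises a larger reward for the unmarked plans.
Suppose that AIXI's actual plan is already marked at that moment.
Then its value is large all along this plan,
either because many alternatives are marked or because many are not.
But a Bayesian agent that receives almost no reward cannot keep expecting it.
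So the stage at which the actual plan is marked bounds the halting time.

\subsection{The Strategy}

Fix a rational $\beta \geq 1/k$ and an $\ell_0 \geq 1$ such that
$\Gamma_{t+1} \geq \beta\,\Gamma_t$ for all $t \geq 2^{\ell_0}$.
For each \emph{level} $\ell \geq 0$, let $d$ be the least positive integer with
\begin{equation}\label{eq:d}
\sum_{j=0}^{d-1} (k\beta)^j \geq 4^\ell.
\end{equation}
It exists because $k\beta \geq 1$.
Suppressing the dependence on $\ell$, we set
\[
\eta := 2^{-2\ell-1},
\qquad
\delta := \eta k^{-d},
\qquad
M := 2^\ell k^d,
\qquad
\theta := \frac{4^{-\ell}\delta}{2Md\,(k|\E|)^d}.
\]
Note that $M\delta = 2^\ell \eta = 2^{-\ell-1}$.
For $2^\ell \leq t < 2^{\ell+1}$ we define $\varepsilon_t := \theta$.
This sequence is nonincreasing and sums to at most $1$.

\paragraph{Experiments.}
Fix $\mu$.
For $\ell \geq \ell_0$ let $\tau := 2^{-\ell}(4k^d)^{-M}$.
For histories $h$ with $\mu(h) > 0$ and $|h| \geq 2^\ell$
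we compute $W^*_\mu(h)$ to within $\tau/4$ by a fixed algorithm.
Let $S_\ell$ be the set of $\sqsubseteq$-minimal such histories
for which the result is below $\tau/2$.
The sets $S_\ell$ are prefix-free and uniformly enumerable,
and $W^*_\mu(h) < \tau$ for $h \in S_\ell$.
A life with $\liminf_t W^*_\mu(z_{<t}) = 0$ has a prefix in every $S_\ell$.

An \emph{experiment} is a pair $(\ell, h)$ with $h \in S_\ell$.
It has $M$ \emph{windows}, each an interval of $d$ time steps.
The first window starts at $|h|+1$.
If a window ends at $n$, then the next one starts at a time $m$ with
$\Gamma_n/(4k) < \Gamma_m < \Gamma_n/2$.
We can find such an $m$ by search,
since the first $m$ with $\Gamma_m \leq \Gamma_n/3$ qualifies.
If $N$ is the end of the last window, then
\begin{equation}\label{eq:length}
\Gamma_{|h|+1} / \Gamma_N \leq (4k^d)^M.
\end{equation}

Let $I$ be a window that ends at $n$.
A \emph{checkpoint} of $I$ is a pair $ya$ with $y \sqsupseteq h$ and $|y| = n-1$.
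Writing $a_1, \ldots, a_n$ for the actions in $ya$, we define
\[
\Delta(ya) := c\,\delta\,\Gamma_n \mu(y),
\qquad
g(ya) := \sum_{t \in I} \big( F(y_{<t}) - F(y_{<t} a_t) \big),
\]
and we define $g_s$ like $g$ with $F_s$ in place of $F$.
Every life that extends $h$ passes through exactly one checkpoint of each window.
We treat checkpoints of different experiments as distinct.

\paragraph{Rules.}
The strategy follows two rules.
\begin{enumerate}[(R1)]
\item Each stage $s$ inspects at most one checkpoint $ya$,
	and every checkpoint is inspected infinitely often.
	We compute $g_s(ya) - \Delta(ya)/2$ to within $2^{-s}$.
	If this certifies that $g_s(ya) < \Delta(ya)/2$ and $ya$ is not yet marked,
	then we \emph{mark} $ya$ and add $\delta$ to $p(ya)$.
\item For each experiment $(\ell, h)$ and each $i \leq 2^\ell$ with $i \in \halt$,
	we do the following once, at some stage after $\sigma(i)$.
	We add $\eta$ to $p(ya)$ for every checkpoint $ya$ of the experiment
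	that was not marked before stage $\sigma(i)$,
	while all checkpoints of earlier windows on $y$ were.
\end{enumerate}
A history passes through at most one experiment of each level.
There it collects at most $M\delta$ from (R1),
and at most $\eta$ for each $i$ from (R2).
The total is at most $\sum_{\ell \geq 1} 2^{-\ell} = 1$,
so the rules define a strategy.
From now on we fix $\xi$ and run the strategy on the input from Lemma~\ref{lem:self}.
Since $g_s \to g$,
every checkpoint with $g(ya) < \Delta(ya)/2$ is eventually marked.

\subsection{A Lower Bound on the Value}

\begin{lemma}[Late Halting Forces High Value]
\label{lem:lower}
Let $I$ be a window of the experiment $(\ell, h)$ that ends at $n$,
let $t \in I$, and let $x \sqsupseteq h$ have length $t-1$.
Suppose that $i \leq 2^\ell$ halts and that
all checkpoints of earlier windows on $x$ were marked before stage $\sigma(i)$.
Then
\[
F(x) \geq \tfrac{1}{3}\, c\,\delta\,\Gamma_n\, k^{n-t+1} \mu(x).
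\]
\end{lemma}
\begin{proof}
All sums in this proof range over checkpoints $ya$ of $I$ with $y \sqsupseteq x$.

Suppose that $ya$ is marked in stage $s$, and let $\partial := F_{s+1} - F_s$.
Lemma~\ref{lem:self}~(ii) gives $\partial(ya) \geq \Delta(ya)$.
For $t \leq j \leq n$, the inequality $F_{s+1}(y_{<j}) \geq F_{s+1}(y_{<j}a_j)$ gives
\[
\partial(y_{<j}) \geq \partial(y_{<j}a_j) - \big( F_s(y_{<j}) - F_s(y_{<j}a_j) \big),
\]
and for $j < n$ Lemma~\ref{lem:self}~(iii) gives
$\partial(y_{<j}a_j) \geq \partial(y_{<j+1})$.
Chaining these inequalities,
$\partial(x) \geq \Delta(ya) - g_s(ya) \geq \Delta(ya)/2$.
Different checkpoints are marked in different stages, hence
\begin{equation}\label{eq:marked}
2F(x) \geq \sum_{ya \text{ marked}} \Delta(ya).
\end{equation}

A checkpoint $ya$ that is never marked receives the promise $\eta$ from (R2).
By Lemma~\ref{lem:self}~(ii),
$F(ya) \geq c\,\Gamma_n \mu(y)\eta = k^d \Delta(ya)$.
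In \eqref{eq:bellman} we drop the rewards and
replace the maxima in steps $t, \ldots, n$ by averages.
Since $n-t+1 \leq d$, this gives
\begin{equation}\label{eq:unmarked}
F(x) \geq k^{-d} \sum_{ya} F(ya) \geq \sum_{ya \text{ never marked}} \Delta(ya).
\end{equation}
We add \eqref{eq:marked} and \eqref{eq:unmarked}.
The claim follows because $\mu$ is a measure,
so $\sum_{ya} \mu(y) = k^{n-t+1}\mu(x)$.
\end{proof}

\subsection{An Upper Bound on the Value}

Let $\pi$ have tolerance $(\varepsilon_t)$,
and let $(\ell, h)$ be an experiment with $h$ consistent with $\pi$.
Let $T$ be the union of its windows.
For $t \in T$ we define the weight
$\omega_t := 1/\Gamma_t - 1/\Gamma_{t^-}$,
where $t^-$ is the predecessor of $t$ in $T$;
for $t = \min T$ the second term is omitted.
These weights are nonnegative, and
\begin{equation}\label{eq:weights}
\sum_{t \in T,\; t \leq j} \omega_t \leq \frac{1}{\Gamma_j}
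\qquad\text{for all } j.
\end{equation}
Let $I$ be a window that ends at $n$.
Because $\Gamma$ at least halves between windows,
$\sum_{t \in I,\, t \leq j} \omega_t \geq 1/(2\Gamma_j)$ for $j \in I$.
With $k^{n-t+1} \geq \sum_{j=t}^n k^{n-j}$ and \eqref{eq:d} we obtain
\begin{equation}\label{eq:gain}
\sum_{t \in I} \omega_t \Gamma_n k^{n-t+1}
\geq \frac12 \sum_{j \in I} k^{n-j} \frac{\Gamma_n}{\Gamma_j}
\geq \frac12 \sum_{j \in I} (k\beta)^{n-j}
\geq \frac{4^\ell}{2}.
\end{equation}

For $x \sqsupseteq h$ let $R(x) := \sum_{|h| < t \leq |x|} \gamma_t r(e_t)$
be the discounted reward collected after $h$.
We call $x$ \emph{poor} iff $R(x) \leq \Gamma_N$.
For $t > |h|$ let $X_t$ be the set of
poor histories of length $t-1$ that are consistent with $\pi$.

\begin{lemma}[Poor Histories Have Low Value]
\label{lem:upper}
$\sum_{t \in T} \omega_t \sum_{x \in X_t} F(x) \leq 3\,\xi(h)$.
\end{lemma}
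\begin{proof}
Let $f_t := \sum_{x \in X_t} F(x)$.
Let $m_t$ be the total $\xi$-mass of the histories $x\pi(x)e$ with $x \in X_t$
that are not poor, and let
$b_t := \sum_{x \in X_{t+1}} \gamma_t r(x) \xi(x)$.
Since $\xi$ is a semimeasure,
$\sum_{x \in X_t} \xi(x) \leq \xi(h)$ and $\sum_t m_t \leq \xi(h)$.
The nonnegative numbers $\varphi_t := \sum_{x \in X_t} (\Gamma_N - R(x))\xi(x)$
satisfy $\varphi_t \geq b_t + \varphi_{t+1}$,
hence $\sum_t b_t \leq \Gamma_N \xi(h)$.

For $x \in X_t$ we have $F(x) \leq \varepsilon_t \Gamma_t \xi(x) + F(x\pi(x))$.
We expand the last term using \eqref{eq:bellman}.
A successor $x'$ that is not poor contributes at most
$(\gamma_t + \Gamma_{t+1})\xi(x') = \Gamma_t \xi(x')$.
Therefore
\[
f_t \leq \Gamma_t \big( \varepsilon_t \xi(h) + m_t \big) + b_t + f_{t+1}.
\]
As $f_t \leq \Gamma_t \to 0$, it follows that
$f_t \leq \Gamma_N \xi(h) + \sum_{j \geq t} \Gamma_j (\varepsilon_j \xi(h) + m_j)$.
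Now \eqref{eq:weights} yields
\[
\sum_{t \in T} \omega_t f_t
\leq \xi(h) + \sum_{j > |h|} \big( \varepsilon_j \xi(h) + m_j \big)
\leq 3\,\xi(h).
\qedhere
\]
\end{proof}

\subsection{Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We say that an experiment $(\ell, h)$ \emph{fails} iff
the life $z$ extends $h$ and one of the following holds.
\begin{enumerate}[(a)]
\item Some prefix of $z$ that extends $h$ is not poor.
\item Some checkpoint of the experiment on $z$ is never marked.
\item Case (a) does not hold, and there is a halting $i \leq 2^\ell$ such that
	all checkpoints of the experiment on $z$ are marked before stage $\sigma(i)$.
\end{enumerate}
We may assume that $h$ is consistent with $\pi$, and we bound the three cases in turn.

By Markov's inequality and \eqref{eq:length}, case (a) has probability at most
$\mu(h) \Gamma_{|h|+1} W^*_\mu(h) / \Gamma_N \leq 2^{-\ell}\mu(h)$.

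For (b), let $I$ be a window that ends at $n$, and let $t \in I$.
A consistent history $x \sqsupseteq h$ of length $t-1$ satisfies
$F(x) - F(x\pi(x)) \leq \varepsilon_t \Gamma_t \xi(x) \leq \theta k^d \Gamma_n \xi(x)$,
and it extends to at most $|\E|^d$ consistent checkpoints of $I$.
So the sum of $g$ over the consistent checkpoints of $I$
is at most $d\,(k|\E|)^d \theta\, \Gamma_n \xi(h)$.
A checkpoint $ya$ that is never marked satisfies
$\mu(y) \leq 2g(ya)/(c\,\delta\,\Gamma_n)$.
Summing over the $M$ windows, case (b) has probability at most
\[
\frac{2Md\,(k|\E|)^d\, \theta\, \xi(h)}{c\,\delta} = \frac{4^{-\ell}\xi(h)}{c}.
\]

For (c), consider the random variable
\[
Y := \sum_{t \in T:\; z_{<t} \in X_t} \omega_t \frac{F(z_{<t})}{\mu(z_{<t})}.
\]
By Lemma~\ref{lem:upper} its expectation is at most $3\xi(h)$.
In case (c), Lemma~\ref{lem:lower} applies to $z_{<t}$ for every $t \in T$,
and \eqref{eq:gain} gives
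$Y \geq M \cdot \frac{c\delta}{3} \cdot \frac{4^\ell}{2} = c\,2^\ell/12$.
So case (c) has probability at most $36 \cdot 2^{-\ell}\xi(h)/c$.

The set $S_\ell$ is prefix-free,
so both $\mu$ and $\xi$ sum to at most $1$ over its consistent members.
Therefore
\begin{equation}\label{eq:fail}
\Pr(\text{an experiment of level $\ell$ fails}) \leq 38 \cdot 2^{-\ell}/c.
\end{equation}
By the Borel--Cantelli lemma, almost surely there is an $\ell_1 \geq \ell_0$
such that no experiment of level $\ell \geq \ell_1$ fails.

Now suppose that $\liminf_t W^\pi_\mu(z_{<t}) = 0$.
Outside a null set,
Lemma~\ref{lem:merge}~(iii) and \eqref{eq:unroll} give $\liminf_t W^*_\xi(z_{<t}) = 0$,
and then Lemma~\ref{lem:merge}~(i) and (ii) give $\liminf_t W^*_\mu(z_{<t}) = 0$.
Thus $z$ has a prefix in every $S_\ell$.

To decide whether $i \in \halt$,
take the least $\ell \geq \ell_1$ with $2^\ell \geq i$ and
find the prefix $h$ of $z$ in $S_\ell$.
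Run the strategy up to the stage $s$ in which
the last unmarked checkpoint of $(\ell, h)$ on $z$ is marked.
This stage exists because (b) does not hold.
Because (a) and (c) do not hold either,
$i \in \halt$ if and only if machine $i$ halts within $s$ steps.
\end{proof}

\begin{corollary}[AIXI in the Empty Room]
\label{cor:room}
Let the discount function be far-sighted and let $\xi$ be a universal mixture.
There is one oracle machine that decides $\halt$
from the actions that any policy with tolerance $(\varepsilon_t)$
takes in the empty room.
For geometric discounting with $\gamma > 1/k$,
we can take $\varepsilon_t$ inverse polynomial,
and the question whether $i \in \halt$ is decided
from the first $\mathrm{poly}(i)$ actions.
\end{corollary}
\begin{proof}
The life is deterministic and determined by the actions.
By \eqref{eq:fail} no experiment fails once $2^\ell > 38/c$,
and $c$ does not depend on the policy.
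Since $W^*_\mu = 0$, the members of $S_\ell$ have length $2^\ell$.
If $\gamma > 1/k$ we choose $\beta > 1/k$, so that $d = O(\ell)$.
Consecutive windows are a bounded distance apart,
hence $N$ and $1/\theta$ are $2^{O(\ell)}$.
\end{proof}

As in~\cite{LH15a}, the oracle $\halt$ computes $W^*_\xi$ to any precision,
and hence it computes a policy with tolerance $(\varepsilon_t)$.
The life of this limit-computable agent in the empty room
is therefore Turing equivalent to the halting problem.

\section{Far-Sighted vs.\ Short-Sighted AIXI}
\label{sec:lottery}

The previous proof needs the number of plans to grow
at least as fast as the discount shrinks.
Without this assumption we let the environment help.
The \emph{lottery environment} consists of \emph{blocks} $n = 1, 2, \ldots$
Block $n$ consists of $8^n$ \emph{trials}, each with \emph{stake} $8^{-n}$.
We number the trials consecutively and write $v_j$ for the stake of trial $j$.
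Trial $j$ occupies the steps $t_j, \ldots, t_{j+1} - 1$,
where $t_1 = 1$ and the sequence $(t_j)$ is computable with
$\Gamma_{t_{j+1}} < 2^{-j} v_j \Gamma_{t_j}$.
Fix an action $\alpha$.
The agent \emph{accepts} trial $j$ iff $a_{t_j} = \alpha$, and \emph{declines} it otherwise.
If it accepts, then with probability $v_j$ all percepts of the trial are $\one$.
In every other case they are all $\zero$.
This environment is computable and does not depend on the prior.

\begin{theorem}[Every AIXI Reveals the Halting Problem]
\label{thm:lottery}
For every discount function and every universal mixture,
the life of every AIXI in the lottery environment almost surely computes $\halt$.
\end{theorem}

Informally, AIXI learns what a trial is worth,
and it declines only if it expects more from another action.
Our strategy creates a gap around this threshold:
once the value of declining comes close to it,
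a small promise pushes it across.
This makes the decision to decline enumerable.
Larger promises for the trials that have not been enumerated then encode halting.

Let $\mu$ be the lottery environment.
An \emph{offer} of trial $j$ is a history $h$ of length $t_j - 1$ with $\mu(h) > 0$.
We measure the values of accepting and declining by
\[
A(h) := \frac{F(h\alpha)}{v_j \Gamma_{t_j} \mu(h)},
\qquad
D(h) := \max_{a \neq \alpha} \frac{F(ha)}{v_j \Gamma_{t_j} \mu(h)},
\]
and we define $A_s$ and $D_s$ with $F_s$ in place of $F$.
Let $z$ be the life of an AIXI $\pi$, and let $h_j := z_{<t_j}$.

\begin{lemma}[AIXI Learns the Stakes]
\label{lem:stakes}
Almost surely there is an $L \in (0, \infty)$ such that for every $\lambda > 0$,
the trials $j$ that are declined or satisfy $|A(h_j) - L| > \lambda$
have finite total stake.
\end{lemma}
\begin{proof}
Take $w$ and $Z_t$ from Lemma~\ref{lem:merge}, and let $L := \lim_t Z_t$.
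Given $h_j$ and under $\pi$, let $x_j$ and $y_j$ be the $\xi$-probabilities
that the percepts of trial $j$ are all $\one$ and all $\zero$, respectively.
Let $o_j := 1 - x_j - y_j$.
The corresponding $\mu$-probabilities are $u_j$, $1 - u_j$, and $0$,
where $u_j = v_j$ if the trial is accepted and $u_j = 0$ otherwise.
The conditional expectation of $\ln Z_{t_j} - \ln Z_{t_{j+1}}$ is
the relative entropy of $(u_j, 1-u_j, 0)$ from $(x_j, y_j, o_j)$.
Relative entropy dominates the squared Hellinger distance, so it is at least
\[
H_j := \big( \sqrt{u_j} - \sqrt{x_j} \big)^2 + o_j.
\]
Hence $\sum_j H_j$ has expectation at most $\ln(1/w)$ and is almost surely finite.
So for every $\kappa \in (0,1]$,
the trials with $H_j > \kappa^2 v_j$ have finite total stake.

Consider a trial with $H_j \leq \kappa^2 v_j$.
Then $|x_j - u_j| \leq 3\kappa v_j$ and $o_j \leq \kappa v_j$.
The steps after the trial have relative weight less than $2^{-j}v_j$,
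so $W^*_\xi(h_j) = W^\pi_\xi(h_j)$ lies between
$x_j - 2^{-j}v_j$ and $x_j + o_j + 2^{-j}v_j$.
Therefore
\[
|W^*_\xi(h_j) - u_j| \leq (4\kappa + 2^{-j})\, v_j.
\]
On the other hand, Lemma~\ref{lem:merge}~(ii) gives
$W^*_\xi(h_j) \geq w v_j/(2Z_{t_j})$.
If $\kappa$ is small and $j$ is large, this excludes $u_j = 0$.
So the trial is accepted, and
$A(h_j) = Z_{t_j} W^*_\xi(h_j)/v_j$ is within $\lambda$ of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Using a computable bijection, we identify each block $n$ with a pair $(q, m)$
of a positive rational $q$ and a machine $m$.
For each integer $B \geq 1$ we define a strategy.
Each stage $s$ inspects one offer $h$,
and every offer is inspected infinitely often.
Suppose that $h$ belongs to block $n = (q,m)$.
We compute $A_s(h)$ and $D_s(h)$ to within $2^{-s}$.
\begin{enumerate}[(L1)]
\item When $A_s(h) > q$ is first certified, $h$ becomes \emph{ready}.
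\item When $D_s(h) > q$ is first certified, $h$ becomes \emph{marked}.
	If the trials declined within $h$ have total stake at most $B-1$,
	then in the same stage we add $8^{-n}/(2B)$ to $p(ha)$ for all $a \neq \alpha$.
\end{enumerate}
If $m$ halts, we call an offer of block $n = (q,m)$ \emph{eligible}
iff it is ready by stage $\sigma(m)$.
If $i \leq n$ halts as well, we call the offer \emph{open for $i$}
iff it is eligible and not marked by stage $\sigma(i)$.
For each such pair $(n,i)$ we apply the following rule once,
after the stages $\sigma(m)$ and $\sigma(i)$.
\begin{enumerate}[(L1)]
\setcounter{enumi}{2}
\item We add $4^{-n}$ to $p(ha)$ for all $a \neq \alpha$ and
	all offers $h$ of block $n$ that are open for $i$,
	unless an earlier offer of block $n$ that is open for $i$ was declined within $h$.
\end{enumerate}
A history collects promises only when it declines.
It collects at most $1/2$ from (L2) and at most $\sum_n n4^{-n} < 1/2$ from (L3),
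so these rules define a strategy.

Fix a life $z$ that satisfies the conclusion of Lemma~\ref{lem:stakes}.
Choose $B$ such that the trials declined in $z$ have total stake at most $B-1$.
Run the strategy for $B$ on the input from Lemma~\ref{lem:self}, and let $b := c/(2B)$.
Then choose a positive rational $q$ with $q < L < q + b$.
We call an offer $h$ on $z$ \emph{regular} iff it is accepted and $q < A(h) < q + b$.
Every block has total stake $1$.
So by Lemma~\ref{lem:stakes} there is an $m_0$ such that
for every block $n = (q,m)$ with $m \geq m_0$,
more than half of its offers on $z$ are regular and $c\,2^n > q + b$.
From now on we consider only offers on $z$ in these blocks.
They have three properties.
\begin{enumerate}[(a)]
\item \emph{A regular offer $h$ becomes ready and is never marked.}
	It becomes ready because $A_s(h) \nearrow A(h) > q$.
	If it were marked, then (L2) and Lemma~\ref{lem:self}~(ii) would give
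	$D(h) > q + b > A(h)$, and AIXI would decline.
\item \emph{A regular offer $h$ receives no promise from (L3).}
	Otherwise $D(h) \geq c\,4^{-n}/8^{-n} > q + b > A(h)$.
\item \emph{A declined offer $h$ that becomes ready also becomes marked.}
	Indeed, $D(h) \geq A(h) > q$.
\end{enumerate}

For $m \geq m_0$ let $s(m)$ be the first stage by which
at least half of the offers of block $(q,m)$ on $z$ are ready.
It exists by (a), and $z$ computes it.
We call $m$ \emph{late} iff $m \in \halt$ and $\sigma(m) > s(m)$.
If only finitely many $m$ are late,
then $s(m)$ bounds almost all halting times, and $z$ computes $\halt$.

Otherwise, given $i$, we use $z$ to search for a late $m$
whose block $n = (q,m)$ satisfies $n \geq i$.
At least half of the offers of this block on $z$ are eligible,
so one of them, say $h$, is both eligible and regular.
By (c) we can use $z$ to find a stage $s$ by which
all declined eligible offers of this block on $z$ are marked.
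Suppose that $i$ halts with $\sigma(i) > s$.
Then $z$ declines no offer of this block that is open for $i$,
and $h$ is open for $i$ by (a).
So $h$ receives a promise from (L3), which contradicts (b).
Hence $i \in \halt$ if and only if machine $i$ halts within $s$ steps.
\end{proof}

\section{Upper Bounds}

We now show that the halting problem is all an observer can count on.
In the next two corollaries, $\mu$ is the lottery environment,
or the empty room if the discount function is far-sighted.

\begin{corollary}[Exactly the Limit-Computable Sets]
\label{cor:exact}
For every universal mixture $\xi$ and every set $X \subseteq \mathbb{N}$,
the following are equivalent.
\begin{enumerate}[(i)]
\item $X$ is limit computable.
\item For every AIXI for $\xi$, its life in $\mu$ almost surely computes $X$.
\item For every AIXI for $\xi$ there is a computable environment
	in which its life computes $X$ with positive probability.
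\end{enumerate}
\end{corollary}
\begin{proof}
Corollary~\ref{cor:room} and Theorem~\ref{thm:lottery} show that (i) implies (ii),
and (ii) implies (iii).
Suppose that $\halt$ does not compute $X$.
The policies with $F(h\pi(h)) \geq F(ha)$ for all $h$ and $a$ are AIXIs,
and they form a nonempty class that is $\Pi^0_1$ relative to $\halt$.
By Lemma~\ref{lem:cone}~(ii) some member $\pi$ does not compute $X$.
Its life in any computable environment can be generated from $\pi$ and fair coin flips.
By Lemma~\ref{lem:cone}~(i) this life computes $X$ with probability $0$.
\end{proof}

\begin{corollary}[No Probabilistic Machine Imitates AIXI]
There is a set of infinite histories that
contains the life of every AIXI in $\mu$ with probability $1$,
even if ties are broken at random,
and contains the output of every probabilistic Turing machine with probability $0$.
\end{corollary}
\begin{proof}
Take the histories that compute $\halt$.
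An AIXI that breaks ties at random is a mixture of deterministic ones.
The second claim is Lemma~\ref{lem:cone}~(i).
\end{proof}

The next proposition shows that these results rest on AIXI's uncertainty.

\begin{proposition}[AIMU Reveals Nothing]
\label{prop:aimu}
For every computable environment $\mu$ and every incomputable set $X$
there is a $\mu$-optimal policy whose life in $\mu$ almost surely does not compute $X$.
\end{proposition}
\begin{proof}
Since $F_\mu$ is computable,
the policies that always maximize $F_\mu(ha)$ form a nonempty $\Pi^0_1$ class.
We apply both parts of Lemma~\ref{lem:cone} as in Corollary~\ref{cor:exact}.
\end{proof}

The tolerance in Theorem~\ref{thm:main} cannot be replaced by a constant,
even one that depends on the prior.
In contrast, for some priors every $\varepsilon$-optimal \emph{policy}
is $\Sigma^0_1$-hard~\cite{LH15a}.

\begin{proposition}[Constant Tolerance]
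\label{prop:constant}
For every universal mixture and every $\varepsilon \in (0,1)$
there is a policy with constant tolerance $\varepsilon$
whose actions in the empty room are eventually constant.
\end{proposition}
\begin{proof}
Let $G$ be the set of histories $y$ of the empty room with
$W^*_\xi(y_{<t}) - W^*_\xi(y_{<t}a_t) \leq \varepsilon$ for all $t \leq |y|$.
Since $\xi$ dominates the empty room, $L := \inf_{y \in G} \xi(y)$ is positive.
Choose $x \in G$ with $(1-\varepsilon)\xi(x) \leq L$,
and let $y \in G$ extend $x$.
Continuing $y$ with optimal actions and percepts $\zero$ stays in $G$,
so $W^*_\xi(y) \leq 1 - L/\xi(y) \leq \varepsilon$.
Thus every action at $y$ is within the tolerance.
By induction, all extensions of $x$ in the empty room belong to $G$.
Our policy follows $x$ and then repeats one action;
on all other histories it acts optimally.
\end{proof}

Finally, the first alternative in Theorem~\ref{thm:main} is needed
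because of the dogmatic prior~\cite{LH15b}.
Let $\mu$ be a deterministic computable environment,
and let $\pi$ be a computable policy
whose value along its life is at least $v > 0$.
Let $\nu$ behave like $\mu$ but end as soon as the agent deviates from $\pi$.
Under the universal mixture $(1 - v/4)\nu + (v/4)\xi$,
the unnormalized value of following $\pi$ in step $t$ is at least $3v\Gamma_t/4$,
while that of deviating is at most $v\Gamma_t/4$.
So every AIXI for this mixture has the computable life of $\pi$.

\section{Discussion}

We asked how much of AIXI's incomputability shows in a single life.
For every universal prior, a far-sighted AIXI
whose value comes arbitrarily close to zero
writes the halting problem into its history (Theorem~\ref{thm:main}).
It does so even if it receives no information at all (Corollary~\ref{cor:room}).
For other discount functions,
one fixed environment has the same effect (Theorem~\ref{thm:lottery}).
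The choice of the prior decides which actions AIXI takes in these environments,
but it cannot remove the halting problem from the resulting history.

Limit computability was proposed in~\cite{LH15a}
as the most that an ideal agent should be allowed to use.
By Corollary~\ref{cor:exact} it is also exactly
what AIXI is guaranteed to give back to an observer.
For the informed agent the corresponding class is the computable sets
(Proposition~\ref{prop:aimu}).
The difference comes from the order in which AIXI tries out its false hypotheses.
Our reductions halt on every input,
but their running time has no computable bound.

Two cases remain open.
We do not know whether the empty room suffices for discount factors below $1/k$.
We also do not know whether our theorems extend to
the iterative value function of~\cite{LH15a},
or to semimeasures that dominate all environments without being mixtures.
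Lemma~\ref{lem:self} uses both that $F$ is lower semicomputable
and that our promises enter $\xi$ as a summand.

\end{document}
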